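# A Short Proof of Convergence for Dirichlet-Categorical Elephant Flow Detection under a Size Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*— A Bayesian detector of elephant flows is useful only if its uncertainty falls quickly as packets arrive. Gudibanda, Ros-Giralt and Lethin showed that, when the estimated flow proportions are stable and separate elephants from mice, the Dirichlet posterior probability of a misclassification after $n$ packets is $O(1/n)$. We give a simpler proof, whose main step is to multiply one coordinate of the simplex by a constant. It uses no Dirichlet moments, no Chebyshev inequality and no Gamma representation. For a fixed finite set of flows, a uniform or Jeffreys prior, and a gap $\delta>0$ between the observed frequencies of elephants and mice, it bounds the error by $(1-\delta^2/4)^n$ times the number of elephant-mouse pairs. The same bound holds in expectation when packets are sampled independently from a fixed distribution with gap $\delta$. Exponential tail bounds for the Dirichlet distribution are already known, and our contribution is the short, self-contained proof.**

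## I. Introduction

A router that can tell its few large flows from its many small ones can keep the former from delaying the latter. At high speeds it has to draw this distinction from a sample of the traffic. The operator therefore needs to know how many packets must be seen before the *elephant flows* can be safely separated from the *mouse flows*.

Gudibanda, Ros-Giralt and Lethin [1] approach this question by maintaining a Dirichlet posterior on the normalized flow sizes. Their main theoretical result [1, Lemma 5] is that, if the posterior means behave as expected asymptotically, the probability of misclassifying some flow is $O(1/n)$. Their proof starts from the means, variances and covariances of the Dirichlet distribution. It computes the variance of a difference of two coordinates, applies the one-sided Chebyshev inequality, and sums over pairs of flows.

In this paper we work directly with the posterior density. Consider a vector of flow sizes in which a mouse is at least as large as an elephant, and move a little mass from the mouse to the elephant. If the elephant has been observed substantially more often, the move multiplies the density by an exponentially large factor. The moved vectors have total probability at most one, so the original vectors had exponentially small probability.

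Sections III-B and III-C turn this observation into a complete proof. As in [1, Lemma 5], the set of flows and its division into elephants and mice are fixed, and a positive gap separates the two classes. The remaining material is not needed for that proof. Section IV treats the score and the cache used by the algorithm, and the Appendix shows that the explicit bound of [1] also follows from our argument at every sample size.

## II. Related Work

Two lines of research bear on the result. The first is the analysis of flow detection from samples. Ros-Giralt et al. [2] express the probability of correct detection in terms of the true flow sizes, and [1] replaces these unknown sizes by a posterior distribution. We take the model, the statement and the union bound over pairs from [1]. We know of no later proof written specifically for its convergence lemma.

The second line concerns the tails of Beta and Dirichlet distributions. Ganesh and O'Connell [3] prove a large deviation principle for posteriors on a finite alphabet, and Feng [4] treats Dirichlet posteriors averaged over the data. For finite samples, Dümbgen [5] gives a Kullback-Leibler bound on Beta tails, and Marchal and Arbel [6] give sub-Gaussian bounds. The shortest route we know from this literature to [1, Lemma 5] writes a Dirichlet vector as normalized independent Gamma variables and applies Chernoff's method [7]. See, for example, [8, Eq. (1.2)]. Our proof replaces the Gamma representation, the Gamma moment generating function and Markov's inequality by one linear substitution.

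The closest inequality is due to Henzi and Dümbgen [9]. For the uniform prior, optimizing our Lemma 1 gives their Beta tail bound at the point $1/2$, namely the case $c=b-1$ in Remark 3.3 of arXiv version 9. That version and the work of Perrault [8], [10] contain sharper bounds, obtained by comparing derivatives or by superadditivity. We therefore claim no novelty for the inequality in Lemma 1. Our substitution also has a one-dimensional relative in the rescaled Beta integral of [9, Section 2].

Finally, the principle behind the proof is classical. Bounding an event by mapping it injectively to a heavier one is the idea of a Peierls argument, and it is a form of the likelihood ratio method discussed by Chen [11]. The simplification here comes from choosing a map that stays inside the simplex and has a constant Jacobian.

## III. Mathematical Framework

### A. The Dirichlet-Categorical Model

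There are $\gamma\ge2$ flows. Of the $n\ge1$ packets observed, $n_k$ belong to flow $k$. The vector $\boldsymbol\sigma$ of normalized flow sizes lies in the open simplex

$$S=\Big\{\boldsymbol x\in(0,1)^\gamma:\ \sum_k x_k=1\Big\}.$$

Throughout the paper, the prior is $Dir(a,\dots,a)$ with $0<a\le1$. This covers both priors proposed in [1]: the uniform prior, $a=1$, and the Jeffreys prior, $a=1/2$.

*Property 1: Posterior density.* Put $\alpha_k=n_k+a$ and $\alpha_0=\sum_{k=1}^{\gamma}\alpha_k$. Multiplying the prior density by the likelihood $\prod_k x_k^{n_k}$ gives the posterior density

$$f(\boldsymbol x)=c\prod_{k=1}^{\gamma}x_k^{\alpha_k-1},\qquad \boldsymbol x\in S, \tag{1}$$

with respect to Lebesgue measure in any $\gamma-1$ of the coordinates. The value of $c$ will not matter. We write $P$ for posterior probability given the counts, and $\mathbb E$ for expectation over the packets when they are random.

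*Definition 1: Misclassification probability.* Partition the flows into a nonempty set $E$ of elephants and a nonempty set $M$ of mice. The misclassification probability is

$$L_n=P(\sigma_j\ge\sigma_i\text{ for some }i\in E,\ j\in M). \tag{2}$$

This is the complement of the detection likelihood, and it is the quantity bounded in [1, Lemma 5]. Ties have posterior probability zero.

*Definition 2: Gap.* A probability vector $\boldsymbol q$ has *gap* $\delta>0$ if $q_i-q_j\ge\delta$ for all $i\in E$ and $j\in M$. Necessarily $\delta\le1$.

The claim to be proved is that $L_n=O(1/n)$ under what [1] calls *expected asymptotic behavior*. In the proof given there, this means that the posterior means $r_k=\alpha_k/\alpha_0$ are treated as constants, with $r_i>r_j$ for every elephant $i$ and mouse $j$. We will need only that $\boldsymbol r$ has a fixed gap for all large $n$. Some separation is necessary, since $n_i=n_j$ for one such pair gives $L_n\ge1/2$ by symmetry.

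### B. Transferring Mass between Two Flows

*Lemma 1: Transfer inequality.* For any two flows $i\ne j$ and any $0<\lambda<1$,

$$P(\sigma_j\ge\sigma_i)\le(1+\lambda)^{-\alpha_i}(1-\lambda)^{-n_j}. \tag{3}$$

*Proof:* Let $B=\{\boldsymbol x\in S:x_j\ge x_i\}$. Use $(x_k)_{k\ne j}$ as coordinates, and let $\Phi$ multiply $x_i$ by $1+\lambda$. For $\boldsymbol x\in B$, the dependent coordinate $x_j$ becomes $x_j-\lambda x_i=ux_j$ with $1-\lambda\le u\le1$. Hence $\Phi(B)\subseteq S$.

By (1), $f(\Phi\boldsymbol x)=(1+\lambda)^{\alpha_i-1}u^{\alpha_j-1}f(\boldsymbol x)$, and $u^{\alpha_j-1}\ge u^{n_j}\ge(1-\lambda)^{n_j}$ because $a\le 1$. Since $\Phi$ is linear with determinant $1+\lambda$,

$$1\ \ge\ \int_{\Phi(B)}f\ =\ (1+\lambda)\int_B f\circ\Phi\ \ge\ (1+\lambda)^{\alpha_i}(1-\lambda)^{n_j}\,P(B).$$

This is (3). ■

### C. Time Convergence

*Theorem 1: Convergence under a gap.* In the model of Section III-A, let $0<\delta\le1$ and

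$$\beta_n=|E|\,|M|\,(1-\delta^2/4)^n. \tag{4}$$

- (a) If the vector of observed frequencies $q_k=n_k/n$ has gap $\delta$, then $L_n\le\beta_n$.
- (b) If the packets are drawn independently from a distribution $\boldsymbol q$ with gap $\delta$, then $\mathbb E[L_n]\le\beta_n$.

*Proof:* Fix $i\in E$ and $j\in M$, and take $\lambda=\delta/2$. Give each packet the weight $1/(1+\lambda)$ if it belongs to flow $i$, the weight $1/(1-\lambda)$ if it belongs to flow $j$, and the weight $1$ otherwise. Since $\alpha_i\ge n_i$, Lemma 1 bounds $P(\sigma_j\ge\sigma_i)$ by the product $W_{ij}$ of the $n$ weights. The mean weight under $\boldsymbol q$ is

$$1-\lambda\,\frac{(q_i-q_j)-\lambda(q_i+q_j)}{1-\lambda^2}\ \le\ 1-\lambda(\delta-\lambda)\ =\ 1-\frac{\delta^2}{4}. \tag{5}$$

In case (a), the arithmetic-geometric mean inequality gives $W_{ij}\le(1-\delta^2/4)^n$. In case (b), independence gives the same bound for $\mathbb E[W_{ij}]$. Summing over the pairs $(i,j)$ finishes the proof. ■

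Part (a) contains [1, Lemma 5]. Indeed, if $\boldsymbol r$ has gap $\delta$, then $n_i-n_j=(r_i-r_j)\alpha_0\ge\delta n$ for every elephant $i$ and mouse $j$. Therefore

$$L_n\ \le\ |E|\,|M|\,e^{-n\delta^2/4}\ \le\ \frac{4|E|\,|M|}{\delta^2 n}. \tag{6}$$

Part (b) requires no assumption on the observed counts. It also gives a statement along almost every packet sequence: $\sum_n n\,\mathbb E[L_n]$ is finite, so $nL_n\to0$ almost surely.

Table I compares the ingredients of the three proofs.

| Proof | Facts used about the posterior | Main step | Decay under a gap |
|---|---|---|---|
| Gudibanda et al. [1] | Means, variances and covariances | One-sided Chebyshev inequality for a difference | $O(1/n)$ |
| Gamma method, as in [8] | Gamma representation and Gamma moment generating function | Exponential Markov inequality | Exponential |
| This paper | Unnormalized density | Rescaling one coordinate | Exponential |

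TABLE I: Ingredients of the convergence proofs. Each ends with an elementary estimate and a sum over pairs.

## IV. Application to the Detection Algorithm

The algorithm of [1] does not evaluate $L_n$ itself. It keeps a cache of the most frequently observed flows and computes a score from the posterior marginals. The weights $W_{ij}$ control both.

### A. The Computed Score

The pairwise integral in [1, Eq. (14)] compares two marginals as if they were independent. Accordingly, given the counts, let $X_k\sim Beta(\alpha_k,\alpha_0-\alpha_k)$ be independent. The score that the algorithm compares with its target is

$$D_n=\prod_{i\in E,\ j\in M}P(X_i>X_j). \tag{7}$$

*Lemma 2: Convergence of the score.* Under the hypothesis of Theorem 1(a), $1-D_n\le\frac43\beta_n$. Under that of Theorem 1(b), $\mathbb E[1-D_n]\le\frac43\beta_n$.

*Proof:* Fix $i\in E$ and $j\in M$, and take $\lambda=\delta/2\le1/2$. The odds $X_i/(1-X_i)$ and $X_j/(1-X_j)$ have joint density proportional to

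$$y^{\alpha_i-1}z^{\alpha_j-1}\big[(1+y)(1+z)\big]^{-\alpha_0},\qquad y,z>0.$$

The map $(y,z)\mapsto((1+\lambda)y,(1-\lambda)z)$ lowers the bracket by $\lambda(z-y)+\lambda^2yz$, which is positive on $\{z\ge y\}$. Including its determinant $(1+\lambda)(1-\lambda)$, the map multiplies the probability of this set by at least $(1+\lambda)^{\alpha_i}(1-\lambda)^{\alpha_j}$. The image has probability at most one, so

$$P(X_j\ge X_i)\le(1+\lambda)^{-\alpha_i}(1-\lambda)^{-\alpha_j}=(1-\lambda^2)^{-a}\,W_{ij}\le\tfrac43W_{ij}.$$

Now use $1-D_n\le\sum_{i\in E,\,j\in M}P(X_j\ge X_i)$ and the bounds on $W_{ij}$ from the proof of Theorem 1. ■

### B. The Flow Cache

For the counts themselves, the same weights give the classical Chernoff argument [7].

*Lemma 3: Correctness of the cache.* Under the hypothesis of Theorem 1(b), with probability at least $1-\beta_n$ over the packets, every elephant has a strictly larger count than every mouse.

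*Proof:* If $n_j\ge n_i$ for some $i\in E$ and $j\in M$, then $W_{ij}\ge(1-\lambda^2)^{-n_j}\ge1$. The probability that such a pair exists is therefore at most $\sum_{i\in E,\,j\in M}\mathbb E[W_{ij}]\le\beta_n$. ■

## V. Conclusions

The convergence lemma of [1] follows from rescaling one coordinate in the posterior integral and comparing a geometric mean with an arithmetic mean. When a fixed gap separates elephants from mice, this gives exponential decay for both priors proposed in [1], either for given counts or on average over independent samples from a fixed distribution.

Like the lemma they strengthen, these results concern a fixed set of flows and a fixed partition. They do not address cache evictions or the dynamics of the feedback rule that adjusts the sampling rate.

## Appendix

### A. Recovering the Explicit Bound

For the uniform prior, the proof in [1] ends with the estimate [1, Eq. (31)]

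$$L_n\le\sum_{i\in E}\sum_{j\in M}\frac{T_{ij}}{\alpha_0+1},\qquad T_{ij}=\frac{r_i(1-r_i)+r_j(1-r_j)+2r_ir_j}{(r_i-r_j)^2}. \tag{8}$$

These constants are not part of the statement of [1, Lemma 5], but for small $n$ the bound (8) can be smaller than (4). A different choice of $\lambda$ in Lemma 1 recovers (8) term by term.

*Lemma 4: Finite-sample comparison.* If $a=1$ and $n_i>n_j$, then

$$P(\sigma_j\ge\sigma_i)\ \le\ \frac{2\alpha_j}{(\alpha_i-\alpha_j)^2}\ \le\ \frac{T_{ij}}{\alpha_0+1}. \tag{9}$$

*Proof:* Put $b=\alpha_j\ge1$, $d=\alpha_i-\alpha_j\ge1$ and $p=P(\sigma_j\ge\sigma_i)$. Lemma 1 reads

$$1/p\ \ge\ (1+\lambda)^{d+1}(1-\lambda^2)^{b-1}.$$

Take $\lambda=b^{-1/2}$. For $b>1$ the last factor is $(1-1/b)^{b-1}\ge1/e$. For $b=1$ it equals $1$, and we pass to the limit $\lambda\to1$.

The inequalities $e^t\ge(et/2)^2$ for $t\ge0$ and $\ln(1+\lambda)\ge2\lambda/(2+\lambda)$ give $(1+\lambda)^d\ge e^2d^2\lambda^2/(2+\lambda)^2$. Since $(1+\lambda)/(2+\lambda)^2$ decreases on $[0,1]$ to the value $2/9$,

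$$\frac1p\ \ge\ e\,\frac{1+\lambda}{(2+\lambda)^2}\,\frac{d^2}{b}\ \ge\ \frac{2e}{9}\,\frac{d^2}{b}\ \ge\ \frac{d^2}{2b}.$$

This proves the first inequality in (9).

For the second, the numerator of $T_{ij}$ equals $r_i+r_j-(r_i-r_j)^2$, so $d^2T_{ij}=(2b+d)\alpha_0-d^2$. Hence

$$d^2T_{ij}-2b(\alpha_0+1)=d(\alpha_0-d)-2b\ \ge\ 0,$$

because $d\ge1$ and $\alpha_0\ge\alpha_i+\alpha_j=2b+d$. ■
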